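# When Is a Degenerate Feature Centroid Simplex Hard? A Sharp Threshold on Sparse Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji et al. (2025) attribute the hardness of node classification datasets to near-degeneracy of the simplex spanned by the class centroids. They leave open whether an invariant of this simplex bounds the error of every graph neural network (GNN) from below. We answer this question for sparse contextual block models with positive connection rates and equal expected degrees. To every such model we attach an exponent $\rho$. If $\rho<1$, the best error of GNNs of arbitrary depth is continuous in the feature distributions. If $\rho>1$, their best squared loss jumps under arbitrarily weak additional features.

We then consider Gaussian features whose simplex has one collapsed edge. We assume that its two classes play symmetric roles in the graph, and that the distinct vertices are affinely independent and sufficiently far apart. Opening the edge to length $\epsilon\to0$ gives a sharp dichotomy. If $\rho\le1$, no classifier tells the two classes apart, even if it sees the whole graph. If $\rho>1$, message passing does so with a non-vanishing advantage, and the depth needed is $(2+o(1))\log(1/\epsilon)/\log\rho$. This threshold lies strictly below the Kesten–Stigum bound for the pair, and it depends on the *long* edges of the simplex.

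## 1 INTRODUCTION

A GNN classifies a node from the features in its neighborhood. On some benchmarks, years of architectural changes have left the accuracy low. It is natural to ask whether the obstacle lies in the models or in the data.

Ji et al. (2025) propose a geometric diagnosis. They form the *feature centroid simplex*, whose vertices are the class means, and observe that it is almost degenerate for the Chameleon, Squirrel and Actor datasets. Their Corollary 1 shows that mean aggregation confuses the two classes at the ends of a short edge. In their Appendix G, they leave open whether a numerical invariant of the shape yields a lower bound, such as the Bayes error, for all GNNs.

However, a short edge is not an obstruction by itself. The number of nodes within $L$ hops grows exponentially, so a deep network may accumulate a tiny difference between two classes. When *all* features are weak, the outcome is decided by the Kesten–Stigum number $d\lambda_2^2$, where $d$ is the mean degree and $\lambda_2$ is the second largest eigenvalue, in modulus, of the class transition matrix (Kesten & Stigum, 1966; Janson & Mossel, 2004; Gu & Polyanskiy, 2023). That theory describes a simplex that is almost a point. It does not cover a simplex with one short edge and several long ones.

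Our main idea is to condition on everything that the model simplex already reveals. The labels then form a Markov chain with random transition matrices, and each product of these matrices maps the probability simplex onto a smaller simplex. The growth rate $\rho$ of the sum of their squared diameters takes the place of $d\lambda_2^2$. Long edges matter because they show which paths of the graph stay inside the confused pair, and only those paths carry the distinction between its two classes to first order.

*In summary*, we determine when the hardness of a degenerate simplex passes to the simplexes near it. All results concern the block model of Section 2.1, with the graph size tending to infinity first. Our contributions are as follows:

- For arbitrary feature distributions, we prove an error lower bound for every GNN in terms of $\rho$. It is uniform in the depth if $\rho<1$. For the squared loss, no uniform bound of this kind holds if $\rho>1$ (Theorem 1).

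- For a Gaussian simplex with a short edge between two symmetric classes, we identify $\rho$ and find, to first order, the depth at which the edge is resolved (Theorem 2). This needs a stability condition, which holds at almost every scale of an affinely independent remaining face.

- If the other edges are sufficiently long, we prove that $\rho=1$ is the exact threshold for *all* classifiers, and we settle the critical case (Theorem 3 and Corollary 1).

Appendix A lists the notation and Appendix B contains the proofs. Related works and limitations are in Appendices C and D.

## 2 THE FEATURE SIMPLEX AND ITS INFLUENCE EXPONENT

In this section, we set up the model and define the two invariants used in the main results.

### 2.1 THE PROBABILISTIC MODEL AND ITS BAYES ERRORS

Let $C$ be a set of $k\ge2$ classes and let $d>0$. Let $M$ be a stochastic matrix on $C$, reversible with respect to a distribution $\pi$, with all entries at least $1/\Lambda$. The data are generated by independent choices as follows:

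S1 Each of $n$ nodes receives a label $c_v\sim\pi$.

S2 Node $v$ receives a feature $x_v\sim\gamma_{c_v}$ in $\mathbb R^m$.

S3 Two nodes with labels $i,j$ are joined with probability $dM_{ij}/(n\pi_j)$.

Write $\gamma=(\gamma_c)_{c\in C}$ and $\|\gamma-\gamma'\|=\max_c\mathrm{TV}(\gamma_c,\gamma_c')$. The features are *Gaussian* if $\gamma_c=\mathcal N(e_c,I)$. In that case we identify $\gamma$ with the simplex $\Delta$ having labeled vertices $e_c$. Simplexes that are vertex $\epsilon$-quasi isometric in the sense of Ji et al. (2025) are, after a translation, at distance at most $\epsilon$. The one-hot vector of class $c$ is $p_c$.

**Definition 1.** *A classifier has* depth $L$ *if its output at a node $o$ depends only on the $L$-hop neighborhood of $o$ and the features there. It may know all model parameters. Let $\mathrm{err}_L(\gamma)$ be the limit, as $n\to\infty$, of the least error probability of such a classifier. Define $\mathrm{mse}_L(\gamma)$ in the same way for the squared loss in estimating $p_{c_o}$. Their limits as $L\to\infty$ are $\mathrm{err}_\infty$ and $\mathrm{mse}_\infty$. Finally, $\mathrm{err}_{\rm all}(\gamma)$ is the limit inferior of the least error probability of a classifier that sees the whole graph and all features.*

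For fixed $L$, the neighborhood converges in total variation to the first $L$ levels of a random tree (Mossel et al., 2015; Bordenave et al., 2015). Its root $o$ has label distribution $\pi$. Every node has Poisson$(d)$ children, whose labels are drawn from the row of $M$ given by the parent's label.

We work on this tree. Let $\mathbb P$ be its law, and $\mathbb P_c$ its law given $c_o=c$. Let $|u|$ be the depth of $u$ and $T_u$ the subtree at $u$. The $\sigma$-field $\mathcal F$ is generated by the whole tree and its features.

### 2.2 THE INFLUENCE EXPONENT

Let $\nu_u$ be the posterior of $c_u$ given $T_u$ and its features, under the prior $\pi$. Put $f_u(c)=\nu_u(c)/\pi_c$ and $\hat f_u=Mf_u$. Writing $\gamma_c(x)$ for densities with respect to a common measure, we have

$$f_u(c)\propto\gamma_c(x_u)\prod_{w\text{ child of }u}\hat f_w(c).\tag{1}$$

This is belief propagation. Running it for $L$ rounds attains $\mathrm{err}_L$, so the optimal classifier of depth $L$ is a message-passing model.

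Given $\mathcal F$, the labels form a Markov chain on the tree. The transition matrix into $u$ is

$$K_u(i,j)=M_{ij}f_u(j)/\hat f_u(i).$$

For $u\in T_z$, let $K_{z,u}$ be the product of these matrices along the path from $z$ to $u$, with $K_{z,z}=I$. Let $\kappa(z,u)$ be the largest total variation distance between two rows of $K_{z,u}$. It is the diameter of the image of the probability simplex, and it is submultiplicative along paths.

**Definition 2.** *The* influence exponent *of the model is*

$$\rho(\gamma)=\lim_{L\to\infty}S_L^{1/L},\qquad S_L=\mathbb E\sum_{|u|=L}\kappa(o,u)^2 .$$

**Lemma 1.** *The limit exists, and $\rho(\gamma)=\inf_{L\ge1}(d\Lambda^3S_{L-1})^{1/L}$.*

If all $\gamma_c$ coincide, then $K_u=M$ and $\rho=d\lambda_2^2$.

### 2.3 DEGENERATE MODEL SIMPLEXES

**Definition 3.** *Let $k\ge3$. Two classes $a,b$ are* twins *if $\gamma_a=\gamma_b$ and $M$ is invariant under exchanging $a$ and $b$. Merging them into one class $*$ gives the* quotient model *$(\bar C,\bar M,\bar\gamma)$, with simplex $\bar\Delta$ in the Gaussian case. We put*

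$$\alpha=M_{aa}+M_{ab},\qquad\theta=\frac{M_{aa}-M_{ab}}{\alpha},\qquad\delta=\max_{i\ne j\in\bar C}\big(1-\mathrm{TV}(\bar\gamma_i,\bar\gamma_j)\big).$$

The symmetry of $M$ singles out the case where degeneracy matters. Suppose that $\pi_a=\pi_b$ and that $e_a=e_b$ is the only coincidence in a Gaussian simplex. If $M_{aj}\ne M_{bj}$ for some third class $j$, then the neighbors of the two classes have different feature distributions, and one layer already distinguishes them. Otherwise, reversibility makes $a,b$ twins.

For twins, $\nu_o(a)=\nu_o(b)$, and hence $\mathrm{err}_\infty\ge\pi_a$. Let $\mathbb P_*=(\mathbb P_a+\mathbb P_b)/2$.

**Definition 4.** *Let $q_u$ be the probability under $\mathbb P_*$, given $\mathcal F$, that all labels on the path from $o$ to $u$ lie in $\{a,b\}$. The* visible branching number *is*

$$\beta=\lim_{L\to\infty}B_L^{1/L},\qquad B_L=\mathbb E_*\sum_{|u|=L}q_u^2 .$$

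It depends only on the quotient model.

**Lemma 2.** *Let $a,b$ be twins.*

*(a) The limit $\beta$ exists, $\Lambda^{-1}\le B_L/\beta^L\le\Lambda$, and $\rho(\gamma)=\max\{\rho(\bar\gamma),\theta^2\beta\}$.*

*(b) We have $\max\{d\alpha^2,(1-\Lambda^3\delta)d\alpha\}\le\beta\le d\alpha$.*

*(c) If the features are Gaussian and $\bar\Delta$ has distinct vertices, then $d\alpha^2<\beta<d\alpha$. Moreover, $\beta(t\bar\Delta)$ is nondecreasing in $t>0$ and tends to $d\alpha$ as $t\to\infty$.*

Since $\theta^2d\alpha^2=d(M_{aa}-M_{ab})^2$, the lower endpoint in (c) corresponds to the Kesten–Stigum number of the pair. The upper endpoint corresponds to an oracle that reveals every quotient label.

## 3 THE GEOMETRY OF THE BAYES ERROR

In this section, we compare the Bayes error of a model shape with that of nearby shapes.

### 3.1 ARBITRARY MODEL SHAPES

An *enrichment* $\gamma^+$ of *size* $\eta$ gives each node a second feature $y_v$. It is drawn independently from a distribution depending on $(c_v,x_v)$, and satisfies $I(c_v;y_v\mid x_v)\le\eta$. One example is

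$$y_v=\epsilon p_{c_v}+\mathcal N(0,I_k).\tag{2}$$

It thickens the simplex by a small regular simplex in new coordinates, and it has size $\epsilon^2/2$.

**Theorem 1.** *Let $\gamma$ be arbitrary.*

*(a) Let $r\ge1$ and $r>\rho(\gamma)$. There is a constant $A'$ such that, for every $L$ and every enrichment of size $\eta$,*

$$\mathrm{mse}_L(\gamma^+)\ge\mathrm{mse}_\infty(\gamma)-A'\eta r^L,\qquad\mathrm{err}_L(\gamma^+)\ge\mathrm{err}_\infty(\gamma)-\sqrt{A'\eta r^L}.$$

*(b) If $\rho(\gamma)<1$, then $\mathrm{err}_\infty$ and $\mathrm{mse}_\infty$ are continuous at $\gamma$. If $\|\gamma'-\gamma\|\le\epsilon\le1/2$, then*

$$\mathrm{err}_\infty(\gamma')\ge\mathrm{err}_\infty(\gamma)-O\big(\sqrt{\epsilon\log(1/\epsilon)}\big).$$

*(c) If $\rho(\gamma)>1$, there is $g_0>0$ such that the enrichment (2) satisfies $\mathrm{mse}_\infty(\gamma^+)\le\mathrm{mse}_\infty(\gamma)-g_0$ for every $\epsilon>0$.*

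*(d) If a Gaussian simplex $\Delta$ has affinely independent vertices, then $\rho(t\Delta)<1$ for almost every $t>0$.*

**Discussions** Part (b) justifies replacing a dataset by a nearby model shape, for networks of any depth, width and architecture. Part (c) shows that the replacement fails when $\rho>1$. By (d), this failure is absent at almost every scale of a nondegenerate shape. At degenerate shapes, Lemma 2 shows that it can persist at all large scales.

### 3.2 THE DEPTH NEEDED TO RESOLVE A SHORT EDGE

Let $\Delta$ be a Gaussian simplex with twins $a,b$. An *opening* of $\Delta$ is any family $\Delta_\epsilon$ in $\mathbb R^m$ whose vertices satisfy $\|e_a^\epsilon-e_b^\epsilon\|=\epsilon$ and $e^\epsilon_c\to e_c$ as $\epsilon\to0$. The direction of the short edge and the rate of convergence are arbitrary.

Let $\mathrm{sep}_L$ be the total variation distance between the laws of the depth-$L$ observation under $\mathbb P_a$ and $\mathbb P_b$. It equals $\mathbb E|\nu(a)-\nu(b)|/(2\pi_a)$, where $\nu$ is the posterior from that observation. Let $\mathrm{sep}_\infty$ be its limit in $L$. Define $\mathrm{sep}_{\rm all}$ likewise from the whole graph, using the limit superior in $n$.

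**Theorem 2.** *Suppose $\bar\Delta$ has affinely independent vertices and $\rho(\bar\Delta)<1$. The following holds for every opening, as $\epsilon\to0$.*

*(a) If $\theta^2\beta<1$, then $\mathrm{sep}_\infty(\Delta_\epsilon)\to0$ and $\mathrm{err}_\infty(\Delta_\epsilon)\to\mathrm{err}_\infty(\Delta)$.*

*(b) If $\theta^2\beta>1$, put*

$$L_\epsilon=\frac{2\log(1/\epsilon)}{\log(\theta^2\beta)}.$$

*There is $g_0>0$ such that, for every $\zeta\in(0,1)$:*

- *at depth $L=\lfloor(1-\zeta)L_\epsilon\rfloor$, we have $\mathrm{sep}_L(\Delta_\epsilon)\to0$ and $\mathrm{err}_L(\Delta_\epsilon)\to\mathrm{err}_\infty(\Delta)$;*
- *at depth $L=\lceil(1+\zeta)L_\epsilon\rceil$, we have $\mathrm{sep}_L(\Delta_\epsilon)\ge g_0$ and $\mathrm{err}_L(\Delta_\epsilon)\le\mathrm{err}_\infty(\Delta)-g_0$ for all small $\epsilon$.*

**Discussions** The condition $\rho(\bar\Delta)<1$ holds at almost every scale, by Theorem 1(d). The statistic that resolves the edge weights each distant node by a finite-depth version of $q_u$. This is a form of attention, in which a node counts to the extent that the whole path leading to it appears to stay inside the pair. Replacing $q_u$ by its prior value $\alpha^L$ in Definition 4 gives only $d\alpha^2$.

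### 3.3 ARBITRARY CLASSIFIERS

Rewiring methods and graph transformers are not local, so the preceding lower bounds do not apply to them. The next theorem does.

**Theorem 3.** *There is $\delta_0=\delta_0(d,\Lambda)>0$ with the following property. Let $\gamma$ be arbitrary with twins $a,b$ and $\delta\le\delta_0$. Then $\rho(\bar\gamma)<1$. If in addition $\theta^2\beta\le1$, then as $\|\gamma'-\gamma\|\to0$,*

$$\mathrm{sep}_{\rm all}(\gamma')\to0,\qquad\mathrm{err}_{\rm all}(\gamma')\to\mathrm{err}_\infty(\gamma),\qquad\mathrm{err}_\infty(\gamma')\to\mathrm{err}_\infty(\gamma).$$

For Gaussian features, $\delta$ is small once the edges of $\bar\Delta$ are long. Theorems 2 and 3 therefore give the exact threshold.

**Corollary 1.** *There is $R_0=R_0(d,\Lambda)$ such that the following holds. Let $\Delta$ be a Gaussian simplex with twins, and suppose $\bar\Delta$ has affinely independent vertices and all edges of length at least $R_0$. For every opening,*

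$$\mathrm{sep}_{\rm all}(\Delta_\epsilon)\to0\iff\mathrm{err}_{\rm all}(\Delta_\epsilon)\to\mathrm{err}_\infty(\Delta)\iff\theta^2\beta\le1\iff\rho(\Delta)\le1 .$$

**Discussions** At or below the threshold, every classifier has error at least $\pi_a-o(1)$. Message passing of a sufficiently large fixed depth then comes arbitrarily close to the Bayes error, so no change of architecture helps. Above the threshold, the confusion caused by the short edge is partly removed by depth.

## 4 PHENOMENA IN GNNS

We illustrate the results with the symmetric model $M=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^{\mathsf T}/k$. Here $\alpha=\lambda+2(1-\lambda)/k$ and $\theta\alpha=\lambda$, so $\theta^2\beta$ lies between $d\lambda^2$ and $d\lambda^2/\alpha$.

**Long edges rescue a short edge** Take $k=5$, $\lambda=1/6$ and $d=25$. Then $d\lambda^2=25/36$ and $d\lambda^2/\alpha=25/18$. Let $\bar\Delta$ be a regular tetrahedron of side $t$. For small $t$ we have $\rho<1$, by Lemma 5 in Appendix B, and no depth resolves the short edge as $\epsilon\to0$. For large $t$, Lemma 2 gives $\theta^2\beta>1$, and logarithmic depth resolves it. The graph and the short edge are the same in both cases. The ratio of the shortest to the longest edge tends to zero in both, so this ratio cannot decide hardness.

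**Homophilic and heterophilic graphs** For $k\ge3$, $\alpha$ increases with $\lambda$. Among two graphs with the same $d$ and $|\lambda|$, the heterophilic one therefore gains more from very long edges. For $k=5$, the limiting gain $1/\alpha$ is $2$ at $\lambda=1/6$ and $10/3$ at $\lambda=-1/6$.

**Feature re-shuffling** Ji et al. (2025) permute the features of two nearby classes and observe almost no change in accuracy. In the local limit, this replaces $\gamma_a$ and $\gamma_b$ by their average. Let $\gamma_\epsilon^{\rm sh}$ be the result of doing so to $\Delta_\epsilon$.

**Corollary 2.** *Under the assumptions of Theorem 2, $\mathrm{err}_L(\gamma^{\rm sh}_\epsilon)\to\mathrm{err}_\infty(\Delta)$ whenever $L\to\infty$ and $\epsilon\to0$.*

Thus re-shuffling is asymptotically harmless if $\theta^2\beta<1$. If $\theta^2\beta>1$, it is harmless at depth $(1-\zeta)L_\epsilon$, but costs a fixed amount of accuracy at depth $(1+\zeta)L_\epsilon$. A re-shuffling experiment with a shallow network therefore does not certify that a dataset is intrinsically hard.

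## 5 CONCLUSIONS

On sparse block models, the influence exponent gives a Bayes error bound of the kind sought by Ji et al. (2025). It necessarily involves both the features and the class transition matrix. For a symmetric pair in an otherwise well-separated Gaussian simplex, it determines exactly whether the pair can be distinguished, and to first order at what depth.

## A LIST OF NOTATIONS

| Meaning | Symbol |
|---|---|
| Mean degree, transition matrix, prior | $d,\ M,\ \pi$ |
| Subtree posterior and likelihood vectors | $\nu_u,\ f_u,\ \hat f_u$ |
| Posterior transition matrix and its diameter | $K_{z,u},\ \kappa(z,u)$ |
| Influence sum and exponent | $S_L,\ \rho$ |
| Twins, merged class | $a,b,\ *$ |
| Quotient objects | $\bar M,\ \bar\gamma,\ \bar\nu_u$, etc. |
| Twin parameters and overlap | $\alpha,\ \theta,\ \delta$ |
| Path posterior, its square sum and growth rate | $q_u,\ B_L,\ \beta$ |
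| Entrywise product | $\odot$ |

## B THEORETICAL DISCUSSIONS AND PROOFS

The letter $A$ denotes positive constants that depend only on $d,\Lambda$ and may change between occurrences. Constants $A'$ may depend on the other fixed parameters. Auxiliary symbols are local to each proof. We put $S_{-1}=1$. For a nonnegative vector $v$ on $\bar C$, we write $|v|=\sum_{j\ne*}v(j)$.

From $M_{ij}\ge1/\Lambda$ we obtain $k\le\Lambda$, $\pi_j\ge1/\Lambda$, and

$$\Lambda^{-1}\le\hat f_u\le\Lambda,\qquad\max\hat f_u\le\Lambda\min\hat f_u,\qquad K_u(i,j)\le\Lambda^2\nu_u(j).\tag{3}$$

Given $c_v=i$, the labeled subtrees below $v$ form a Poisson process of intensity $d\sum_jM_{ij}\mathbb P_j$. These intensities are within a factor $\Lambda$ of each other and of $d\,\mathbb P$. We use the Mecke formula (Last & Penrose, 2017, Chapter 4): for a Poisson process $\Xi$ of intensity $\iota$ and $G\ge0$,

$$\mathbb E\sum_{T\in\Xi}G(T,\Xi\setminus T)=\int\mathbb E\,G(T,\Xi)\,\iota(dT).$$

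We also use a simulation principle. If an affine contraction sends each vertex of a Gaussian simplex $\Delta$ to the corresponding vertex of $\Delta'$, then features for $\Delta'$ can be generated from features for $\Delta$. One applies the map and adds independent Gaussian noise.

### B.1 DECOUPLING

For a node $u$ with parent $v$, let $\kappa^\circ(u)$ be the value of $\kappa(o,v)$ after $T_u$ has been deleted. Put $\kappa^\circ(o)=1$. The oscillation $\mathrm{osc}$ of a function is its maximum minus its minimum.

**Lemma 3.** *(a) We have $\kappa(o,u)\le\Lambda\kappa^\circ(u)$. For $\phi:C\to[0,1]$, the function $\phi_u(j)=\mathbb E[\phi(c_o)\mid c_u=j,\mathcal F]$ has oscillation at most $2\Lambda\kappa^\circ(u)$.*

*(b) For $j\ge1$ and every nonnegative function $H$ of a labeled tree with features,*

$$\mathbb E\sum_{|u|=j}\kappa^\circ(u)^2H(T_u)\le d\Lambda S_{j-1}\,\mathbb EH .$$

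*Proof.* (a) The case $u=o$ is trivial. Otherwise, let $K^\circ$ and $\nu^\circ$ be $K_{o,v}$ and $\nu_o$ after the deletion. Restoring $T_u$ multiplies each row of $K^\circ$ by $g=\hat f_u$ and renormalizes it. Write $\mu^g$ for this operation on a distribution $\mu$. For $0\le h\le1$,

$$\mu_1^g(h)-\mu_2^g(h)=\frac{(\mu_1-\mu_2)\big(g\,(h-\mu_2^g(h))\big)}{\mu_1(g)} .$$

The function in the numerator has oscillation at most $\max g$. By (3), total variation distances therefore grow by at most $\Lambda$. Hence $\kappa(o,u)\le\kappa(o,v)\le\Lambda\kappa^\circ(u)$.

Next, $\mathbb P(c_o=i\mid c_u=j,\mathcal F)\propto\nu^\circ(i)(K^\circ M)(i,j)$. As a function of $i$, the last factor is at least $1/\Lambda$ and has oscillation at most $\kappa^\circ(u)$. This conditional law is therefore within $\Lambda\kappa^\circ(u)$ of $\nu^\circ$ in total variation, for every $j$.

(b) Apply the Mecke formula to the children of each node at depth $j-1$, and bound the intensity by $d\Lambda\mathbb P$. $\square$

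*Proof of Lemma 1.* Submultiplicativity of $\kappa$ and Lemma 3 give $S_{j+l}\le d\Lambda^3S_{j-1}S_l$ for $j\ge1$ and $l\ge0$. Thus $L\mapsto d\Lambda^3S_{L-1}$ is submultiplicative, and Fekete's lemma applies. $\square$

### B.2 PROOF OF THEOREM 1

We first show that weak pieces of evidence are almost subadditive.

**Lemma 4.** *Let $Y_0,\dots,Y_l$ be independent given a random label $c$. Suppose that $\chi^2(P_{Y_w\mid c=i}\,\|\,P_{Y_w})\le\omega_w$ for all $w\ge1$ and all $i$ in the support of $c$. Put $P=\prod_w(1+\omega_w)-1$ and $R=P-\sum_w\omega_w$. Then*

$$\mathrm{Var}\,\mathbb E[\phi(c)\mid Y_0,\dots,Y_l]\le\sum_{w\ge1}\mathrm{Var}\,\mathbb E[\phi(c)\mid Y_w]+\mathrm{osc}(\phi)^2\big(I(c;Y_0)+2\sqrt{PR}\big).$$

*Proof.* Normalize so that $\mathbb E\phi(c)=0$ and $\mathrm{osc}(\phi)=1$. By Pinsker's inequality, revealing $Y_0$ last increases the variance by at most $I(c;Y_0\mid Y_1,\dots,Y_l)$. Conditional independence bounds this by $I(c;Y_0)$.

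Now take expectations under the product of the marginals of $Y_1,\dots,Y_l$. Let $\mu$ be the law of $c$, and let $1+\xi_w(i)$ be the density of $Y_w$ given $c=i$ relative to its marginal. The remaining variance is $\mathbb E[N^2/Z]$, where

$$Z=\sum_i\mu_i\prod_w(1+\xi_w(i)),\qquad N=\sum_i\mu_i\phi(i)\prod_w(1+\xi_w(i)).$$

Expand both products over subsets of indices. Terms for different subsets are orthogonal. By Jensen's inequality, each has second moment at most the corresponding product of the $\omega_w$.

The singleton terms of $Z$ and the constant term of $N$ vanish. The singleton terms of $N$ are $\mathbb E[\phi(c)\mid Y_w]$. Hence

$$\mathbb E(Z-1)^2\le R,\qquad\mathbb EN^2\le P,\qquad\mathbb EN^2\le\sum_w\mathrm{Var}\,\mathbb E[\phi(c)\mid Y_w]+R .$$

Finally, $|N|\le Z$ gives $N^2/Z\le N^2+|N|\,|Z-1|$. Apply the Cauchy–Schwarz inequality and $R\le\sqrt{PR}$. $\square$

*Proof of Theorem 1(a).* Reveal $\mathcal F$ and all $y_u$ with $|u|\le L$. Let $\nu_u^+$ be the resulting subtree posteriors. Put $D_L=\mathbb E\|\nu_o^+-\nu_o\|^2\le1$ and $D_{-1}=0$. Relative to $\mathcal F$, this observation lowers the squared loss by $D_L$ and the error by at most $\sqrt{D_L}$. It therefore suffices to prove

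$$D_L\le A'\eta r^L.\tag{4}$$

Condition on $\mathcal F$, and let $\phi$ be the indicator of a class. At a node $u$, apply Lemma 4 to $c_u$ and $\phi_u$. Take $Y_0=y_u$, and let $Y_w$ consist of the revealed second features in the subtree of the child $w$. By the Markov property, $\phi_u(c_u)$ and $\phi_w(c_w)$ have the same conditional mean given $Y_w$. We may thus iterate down the tree. With Lemma 3(a), and after summing over the classes, this gives

$$D_L\le A\,\mathbb E\sum_{|u|\le L}\kappa^\circ(u)^2\big(I_u+\sqrt{P_uR_u}\big).\tag{5}$$

Here $I_u$ is the mutual information of $c_u$ and $y_u$ under $\mathbb P(\cdot\mid\mathcal F)$. It is at most the conditional mean, given $\mathcal F$, of $\mathrm{KL}(P_{y\mid c_u,x_u}\|P_{y\mid x_u})$. This divergence is a function of the labeled subtree $T_u$ with mean at most $\eta$.

To choose $\omega_w$, use as reference the conditional law of $Y_w$ given $T_w$ and its first features, under the prior $\pi$. Given $c_u=i$ and $\mathcal F$, the density of $Y_w$ is $\hat f_w^+(i)/\hat f_w(i)$. By (3), this density lies in $[\Lambda^{-2},\Lambda^2]$ and differs from $1$ by at most $\Lambda^2\|\nu_w^+-\nu_w\|$.

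We may therefore take $\omega_w$ to be $4\Lambda^6$ times the mean of $\|\nu_w^+-\nu_w\|^2$ under the reference law. This is a bounded function of $T_w$ with mean $4\Lambda^6D_{L-|w|}$. Given $c_u$, the Poisson exponential formula yields

$$\mathbb EP_u=e^s-1,\qquad\mathbb ER_u=e^s-1-s,\qquad\text{with }s\le AD_{L-|u|-1}.$$

Hence $\mathbb E\sqrt{P_uR_u}\le AD_{L-|u|-1}^{3/2}$. Lemma 3(b) turns (5) into

$$D_L\le A\sum_{j=0}^LS_{j-1}\big(\eta+D_{L-j-1}^{3/2}\big).$$

With this $A$, put $V=A\sum_{j\ge0}S_{j-1}r^{-j}<\infty$. If $D_l\le2V\eta r^l$ for all $l<L$, then

$$D_L\le V\eta r^L+V(2V\eta r^L)^{3/2}.$$

By induction, $D_L\le2V\eta r^L$ as long as $(2V)^3\eta r^L\le1$. Beyond that range, $D_L\le1\le(2V)^3\eta r^L$. This proves (4). $\square$

*Proof of Theorem 1(b).* For each class, couple $x\sim\gamma_c$ and $y\sim\gamma'_c$ so that they differ with probability at most $\epsilon$. Conditioning on whether they differ gives

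$$I(c;y\mid x)\le H(\mathbf 1_{x\ne y})+\epsilon\log k=O(\epsilon\log(1/\epsilon)).$$

Let $G$ be any convex Lipschitz function of the posterior. By Jensen's inequality and (4) with $r=1$, the mean of $G$ at infinite depth under $\gamma'$ exceeds that under $\gamma$ by at most $O(\sqrt{\epsilon\log(1/\epsilon)})$.

Conversely, this mean is the supremum of its finite-depth versions, each of which is continuous in the feature distributions. It is therefore continuous at $\gamma$. Take $G(\nu)=\max_c\nu(c)$ and $G(\nu)=\|\nu\|^2$. $\square$

*Proof of Theorem 1(c).* Let $\Gamma_{uw}=\mathrm{Cov}(p_{c_u},p_{c_w}\mid\mathcal F)$, with the Frobenius norm, and let $G_L=\mathbb E\sum_{|u|=L}\|\Gamma_{ou}\|^2$. If $z$ is the last common ancestor of $u,w$, then $\Gamma_{uw}=K_{z,u}^{\mathsf T}\Gamma_{zz}K_{z,w}$. Hence

$$\|\Gamma_{uw}\|\le2\kappa(z,u)\kappa(z,w).\tag{6}$$

Now let $w$ be a child of $o$ and $u\in T_w$. Then

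$$K_{o,u}(i,\cdot)-\nu_wK_{w,u}=\sum_jK_w(i,j)\big(K_{w,u}(j,\cdot)-\nu_wK_{w,u}\big).$$

If $K_w(i,j)$ is replaced by $\nu_w(j)$, the $j$-th summand becomes row $j$ of $\Gamma_{wu}$ computed in $T_w$ alone. By (3),

$$S_{L+1}\le AG_L.\tag{7}$$

For a finite set $\mathcal L$ of levels, define

$$U=\sum_{|u|\in\mathcal L}\Gamma_{ou}\big(y_u-\epsilon\,\mathbb E[p_{c_u}\mid\mathcal F]\big),\qquad\Theta=\mathbb E\sum_{|u|,|w|\in\mathcal L}\|\Gamma_{ou}\|\|\Gamma_{uw}\|\|\Gamma_{ow}\|,$$

and put $G=\sum_{L\in\mathcal L}G_L$. We have $\mathbb E\langle p_{c_o}-\nu_o,U\rangle=\epsilon G$ and $\mathbb E\|U\|^2\le G+\epsilon^2\Theta$. Since $U$ is a function of the enriched data, $p_{c_o}$ may be replaced by the enriched posterior in the first identity. For $G>0$, the Cauchy–Schwarz inequality gives

$$\mathrm{mse}_\infty(\gamma)-\mathrm{mse}_\infty(\gamma^+)\ge\frac{\epsilon^2G^2}{G+\epsilon^2\Theta}.\tag{8}$$

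Take $\mathcal L=\{L\}$. By (6), a pair with last common ancestor $z$ contributes at most $8\kappa(o,z)^2\kappa(z,u)^2\kappa(z,w)^2$ to $\Theta$. If $|z|=j<L$, then $u,w$ lie below different children of $z$. The Mecke formula bounds the mean sum of $\kappa(z,u)^2\kappa(z,w)^2$ over such pairs by $\Lambda^2S_{L-j}^2$. Lemma 3 now gives

$$\Theta\le A\sum_{j=0}^LS_{j-1}S_{L-j}^2 .$$

Fix $r\in(\sqrt\rho,\rho)$. Since $S_lr^{-l}\to\infty$, there are infinitely many $L$ with $S_lr^{-l}\le S_{L+1}r^{-L-1}$ for all $l\le L$. For these $L$, (7) gives $S_{L-j}\le Ar^{-j}G_L$. As $r^2>\rho$, we obtain $\Theta\le A'G_L^2$. Since $G_L\to\infty$, the left side of (8) is at least $1/A'$ for every $\epsilon>0$. $\square$

*Proof of Theorem 1(d).* The function $s\mapsto\mathrm{mse}_\infty(\sqrt s\Delta)$ is monotone, so it has a finite derivative almost everywhere. Fix such an $s$.

A feature for $\sqrt{s+h}\,\Delta$ is equivalent to a pair of conditionally independent features for $\sqrt s\Delta$ and $\sqrt h\Delta$. By affine independence, the second simulates (2) with $\epsilon^2=h/A'$. Divide (8) by $\epsilon^2$ and let $\epsilon\to0$. This bounds $\sum_{L\in\mathcal L}G_L$ uniformly in $\mathcal L$. By (7), $S_L\to0$, and Lemma 1 gives $\rho<1$. $\square$

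We record a consequence for later use.

**Lemma 5.** *Let $\Delta$ be Gaussian and $t_0\ge0$. Suppose that $\rho(t_0\Delta)<1$, or that $\Delta$ has twins and $\rho(t_0\bar\Delta)<1$. As $t\downarrow t_0$, we have $\mathrm{err}_\infty(t\Delta)\to\mathrm{err}_\infty(t_0\Delta)$ and $\limsup\rho(t\Delta)\le\rho(t_0\Delta)$.*

*Proof.* Scale $t$ is equivalent to an enrichment of scale $t_0$ of size $O(t^2-t_0^2)$. By (4) with $r=1$, the subtree posteriors converge in probability. In the twin case we apply this to the quotient, and recover $\nu_u$ by splitting $\bar\nu_u(*)$ equally. Thus $\mathrm{err}_\infty$ and every $S_L$ converge. The claim on $\rho$ follows from the infimum in Lemma 1. $\square$

### B.3 PROOF OF LEMMA 2

(a) Let $\ell$ have the law of $\bar f_o/\bar f_o(*)$ under $\mathbb P_*$. For independent copies $\ell_i$, put $W_i=\alpha^{-1}\bar M\,\mathrm{diag}(\ell_i)$.

In the definition of $B_L$, one factor $q_u$ may be replaced by the indicator that the path stays in $*$. Apply the Mecke formula at each of its $L$ steps. Each path node then carries a feature and Poisson side branches, whose normalized likelihood vector is an independent copy of $\ell$. Bayes' rule gives

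$$B_L=(d\alpha)^L\,\mathbb E\,\frac1{p_*^{\mathsf T}W_1\cdots W_L\mathbf 1}.\tag{9}$$

For $v\ge0$, the coordinates of $W_iv$ are within a factor $\Lambda$ of one another. Hence $\Lambda^{-1}B_LB_{L'}\le B_{L+L'}\le\Lambda B_LB_{L'}$. Fekete's lemma, applied in both directions, proves the first two claims.

Since $f_w(a)=f_w(b)$, each $K_w$ commutes with the exchange of $a,b$ and induces $\bar K_w$. Moreover,

$$(p_a-p_b)^{\mathsf T}K_w=\theta\,\bar K_w(*,*)\,(p_a-p_b)^{\mathsf T},$$

and $q_u$ is the product of the $\bar K_w(*,*)$ along the path. For $|u|=L$, it follows that

$$\max\{\bar\kappa(o,u),|\theta|^Lq_u\}\le\kappa(o,u)\le\bar\kappa(o,u)+|\theta|^Lq_u .$$

The sum $\sum_uq_u^2$ is additive over the subtrees of the root. Its means under all root labels are therefore within a factor $\Lambda$ of $B_L$. The formula for $\rho$ follows.

(b) We have $\mathbb E\ell(j)\le1$ for every $j$, so Jensen's inequality in (9) gives $B_L\ge(d\alpha^2)^L$.

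At the $i$-th path node $w$, the vector $\bar f_w/\bar f_w(*)$ is within a factor $\Lambda$ of $\ell_i$. Hence $1/\bar K_w(*,*)$ lies between $1+\Lambda^{-2}|\ell_i|$ and $1+\Lambda^2|\ell_i|$. By independence,

$$\mathbb E\frac1{1+\Lambda^2|\ell|}\le\frac\beta{d\alpha}\le\mathbb E\frac1{1+\Lambda^{-2}|\ell|}.\tag{10}$$

For $j\ne*$, the number $\mathbb E\min\{1,\ell(j)\}$ is one minus the total variation distance between the laws of the data under $\mathbb P_*$ and $\mathbb P_j$. It is at most $\delta$. The left side of (10) is thus at least $1-\Lambda^2k\delta$.

(c) For Gaussian features $|\ell|>0$, so (10) gives $\beta<d\alpha$.

Gaussians with distinct means are linearly independent. There is therefore a set $O$ with $\bar\gamma_*(O)\ne\sum_c\pi_c\gamma_c(O)$. Let $E_u$ be the event that the fraction of path features in $O$ is closer to the first number than to the second.

Given that the path stays in $*$, the probability of $E_u$ tends to $1$. Without this conditioning it is at most $A'e^{-sL}$ for some $s>0$, since empirical averages of a finite irreducible Markov chain concentrate exponentially (Dembo & Zeitouni, 1998, Section 3.1). By the Cauchy–Schwarz inequality,

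$$(1-o(1))(d\alpha)^{2L}=\Big(\mathbb E_*\sum_{|u|=L}q_u\mathbf 1_{E_u}\Big)^2\le B_L\,A'd^Le^{-sL}.$$

Hence $\beta\ge e^sd\alpha^2$.

Finally, $q_u$ at a smaller scale is a conditional expectation of $q_u$ at a larger scale. This gives monotonicity, and the limit follows from (b). $\square$

### B.4 PROOFS OF THEOREM 2 AND COROLLARY 2

*Proof of Theorem 2.* In case (a), Lemma 2 gives $\rho(\Delta)<1$. Apply Theorem 1(b), and its proof with $G(\nu)=|\nu(a)-\nu(b)|$. We now assume $\rho=\theta^2\beta>1$.

*Step 1: small depth.* Fix $t>1$. Write $e^\epsilon_a,e^\epsilon_b$ as their midpoint plus or minus a vector of length $\epsilon/2$. By affine independence of $\bar\Delta$, uniformly over $z\in\mathbb R^C$ with $\sum_cz_c=0$,

$$\Big\|\sum_cz_ce_c^\epsilon\Big\|\le(1+o(1))\Big\|\sum_cz_ce_c\Big\|+\epsilon\|z\| .$$

For small $\epsilon$, the square of the right side is at most $t^2\|\sum_cz_ce_c\|^2+A_t^2\epsilon^2\|z\|^2$, where $A_t$ depends only on $t$. An affine contraction therefore sends $(te_c,A_t\epsilon p_c)$ to $e_c^\epsilon$. So $\Delta_\epsilon$ can be simulated from an enrichment of $t\Delta$ of size $O(\epsilon^2)$.

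By Lemma 5, for $t$ close to $1$ we can choose $r\ge1$ with $\rho(t\Delta)<r<\rho^{1/(1-\zeta)}$. At $L=\lfloor(1-\zeta)L_\epsilon\rfloor$ we have $\epsilon^2r^L\to0$. Since $a,b$ are twins in $t\Delta$, (4) gives $\mathrm{sep}_L(\Delta_\epsilon)\to0$ and $\liminf\mathrm{err}_L(\Delta_\epsilon)\ge\mathrm{err}_\infty(t\Delta)$. Let $t\downarrow1$ and use Lemma 5. The reverse inequality follows from $L\to\infty$ and continuity at each fixed depth.

*Step 2: an initial signal.* Put $\varphi=p_a-p_b$. Call a function $Y$ of the data up to some finite depth an *$s$-signal* if, under $\Delta_\epsilon$,

$$\mathbb E_cY=s\varphi(c)\quad\text{and}\quad\mathbb E_cY^2\le1\qquad\text{for all }c .$$

A signal can always be scaled down to a weaker one.

Consider the $k$ functions $\gamma_j^\epsilon$ for $j\ne a,b$, $(\gamma_a^\epsilon+\gamma_b^\epsilon)/2$ and $(\gamma_a^\epsilon-\gamma_b^\epsilon)/\epsilon$. They are uniformly bounded. Along subsequences, they converge in $L^2(\mathbb R^m)$ to Gaussian densities with distinct means, together with a unit directional derivative of one of them. The limits are linearly independent, as their Fourier transforms show.

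The dual basis in the span of these functions is therefore uniformly bounded for small $\epsilon$. It consists of functions $H_j$, $j\in\bar C$, and $H$ satisfying

$$\mathbb E_cH_j(x_o)=\mathbf 1\{c\text{ maps to }j\},\qquad\mathbb E_cH(x_o)=\epsilon\varphi(c)/2 .$$

A multiple of $H$ is an $(\epsilon/A')$-signal of depth zero.

*Step 3: finite-depth weights.* For $|u|=l$, define $\tilde q_u$ like $q_u$ in the model $\Delta$, but using only the tree to depth $l$ and the features to depth $l-1$. Put $\tilde B_l=\mathbb E_*\sum_{|u|=l}\tilde q_u^2$. We claim that

$$\liminf_{l\to\infty}\tilde B_l^{1/l}\ge\beta .\tag{11}$$

Formula (9) holds for $\tilde B_l$, with independent likelihood vectors computed from truncated side branches. By martingale convergence, the $i$-th vector tends in law to $\ell$ as $l-i\to\infty$.

Cut the product into segments of a fixed length $l'$, losing a factor $\Lambda$ at each cut. All but a bounded number of segments contribute at least $B_{l'}/2$. By Jensen's inequality, each remaining segment contributes at least $d\alpha^2$ to the power of its length. The limit inferior is thus at least $(B_{l'}/(2\Lambda))^{1/l'}$. Letting $l'\to\infty$ proves (11).

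*Step 4: amplification.* In the model $\Delta$, given the root label and all quotient labels and features, the mean of $\varphi(c_u)$ is $\theta^l\varphi(c_o)$ if the path stays in $*$. Otherwise it is zero. Therefore

$$\mathbb E_c\sum_{|u|=l}\tilde q_u\varphi(c_u)=\theta^l\tilde B_l\varphi(c),\qquad\mathbb E_c\sum_{|u|=l}\tilde q_u^2\le\Lambda\tilde B_l .$$

For fixed $l$, these expectations change by $o(1)$ when the same weights are applied to data from $\Delta_\epsilon$.

Given an $s$-signal $Y$, form $Y'=\sum_{|u|=l}\tilde q_uY(T_u)$. Condition on the labeled tree to depth $l$ and the features to depth $l-1$. The variables $Y(T_u)$ are then independent, with means $s\varphi(c_u)$ and variances at most $1$. Hence

$$\mathbb E_cY'=s\big(\theta^l\tilde B_l\varphi(c)+o(1)\big),\qquad\mathbb E_cY'^2\le\Lambda\tilde B_l+o(1)+A_ls^2 .$$

Here $A_l$ is the second moment of the size of level $l$, and the $o(1)$ terms do not depend on $Y$ or $s$.

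Split the error in the mean into a multiple of $\varphi$ and a vector symmetric in $a,b$. Remove the symmetric part exactly by subtracting a combination of the $H_j(x_o)$ with coefficients $o(1)s$. There is then $s_l>0$ such that, for $s\le s_l$ and small $\epsilon$, normalization yields a signal of strength at least

$$s\,|\theta|^l\sqrt{\tilde B_l/(4\Lambda)} .$$

Fix $r\in(\rho^{1/(1+\zeta)},\rho)$. By (11), the gain factor is at least $r^{l/2}$ if $l$ is large. Starting from Step 2, we reach strength $s_l$ at depth $2\log(1/\epsilon)/\log r+O(1)$.

Now fix a block length $l_0$, independent of $\zeta$, whose gain factor is at least $2$. A bounded number of further blocks gives strength $s_{l_0}$. For small $\epsilon$, the total depth is at most $L-1$, where $L=\lceil(1+\zeta)L_\epsilon\rceil$. The Cauchy–Schwarz inequality, applied to $\mathbb E_aY-\mathbb E_bY=2s_{l_0}$, gives $\mathrm{sep}_{L-1}(\Delta_\epsilon)\ge s_{l_0}^2$.

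*Step 5: the error decreases.* Let $\nu$ be the depth-$L$ posterior under $\Delta_\epsilon$, and define the convex function

$$G(\nu)=\max\Big\{\frac{\nu(a)+\nu(b)}2,\ \max_{j\ne a,b}\nu(j)\Big\}.\tag{12}$$

Jensen's inequality and continuity at each fixed depth give $\liminf\mathbb EG(\nu)\ge1-\mathrm{err}_\infty(\Delta)$. We always have $\max\nu\ge G(\nu)$. The difference equals $|\nu(a)-\nu(b)|/2$ whenever the first entry attains the maximum in (12).

Since $e_*$ is an extreme point of $\bar\Delta$, there is a nonempty bounded open set $O$ on which $\bar\gamma_*>2\Lambda^2\bar\gamma_j$ for all $j\ne*$. Suppose that $x_o\in O$ and that the root has exactly one child. By (1) and (3), the first entry attains the maximum for small $\epsilon$.

The message of that child satisfies $\hat f(a)-\hat f(b)=\theta\alpha(f(a)-f(b))$. Integrating over this event gives

$$\mathbb E\max\nu-\mathbb EG(\nu)\ge\pi_a\,de^{-d}\,\bar\gamma_*(O)\,|\theta|\alpha\;\mathrm{sep}_{L-1}(\Delta_\epsilon)-o(1).$$

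By Step 4, the right side is bounded below by a positive constant independent of $\zeta$, for all small $\epsilon$. $\square$

*Proof of Corollary 2.* The classes $a,b$ are exact twins in $\gamma^{\rm sh}_\epsilon$. The optimal accuracy is therefore the mean of (12), which is a convex Lipschitz function of the quotient posterior. The quotient distributions converge to $\bar\Delta$, and $\rho(\bar\Delta)<1$. The proof of Theorem 1(b) gives $\mathrm{err}_\infty(\gamma_\epsilon^{\rm sh})\to\mathrm{err}_\infty(\Delta)$. Continuity at each fixed depth supplies the matching upper bound. $\square$

### B.5 PROOF OF THEOREM 3

Let $\bar\nu^x$ be the quotient posterior from the root feature alone. The Bayes error is at most the sum of the pairwise overlaps, so

$$\mathbb E(1-\max\bar\nu_o)\le\mathbb E(1-\max\bar\nu^x)\le A\delta .\tag{13}$$

By (3), $\bar\kappa(o,w)\le\Lambda^2(1-\max\bar\nu_w)$ for a child $w$. Thus $\bar S_1\le A\delta$, and Lemma 1 gives $\rho(\bar\gamma)<1$ for small $\delta$.

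Now assume $\theta^2\beta\le1$. We show that revealing the true labels of all distant nodes adds no information about the root.

*Step 1: messages with revealed labels.* Condition on $\mathcal F$ and all labels at depth at least $L$. By reverse martingale convergence, the root posterior has a limit $\nu'$ as $L\to\infty$. Define $\nu'_u$ in each subtree in the same way. The vectors $f'_u=\nu'_u/\pi$ satisfy (1). On the limiting $\sigma$-field, $\mathbb P_c$ has density $f'(c)$ with respect to $\mathbb P$. Our goal is $\nu'=\nu_o$.

Write

$$f'(a)=F(*)(1+h),\qquad f'(b)=F(*)(1-h),\qquad f'(j)=F(j)\quad(j\ne a,b),$$

and put

$$\hat F=\bar MF,\qquad s=\frac{\hat F}{\hat F(*)},\qquad s^0=\frac{\bar M\bar f}{(\bar M\bar f)(*)},\qquad t=\frac{\theta\alpha F(*)h}{\hat F(*)} .$$

The entries of $Mf'$ at $a,b$ are $\hat F(*)(1\pm t)$. Also $|t|\le|\theta|\le1-2/\Lambda$, and the entries of $s,s^0$ lie in $[\Lambda^{-1},\Lambda]$.

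Let $\hat{\mathbb P}_*$ be the law of the subtree of a child whose parent is uniform on $\{a,b\}$. On the limiting $\sigma$-field it has density $\hat F(*)$. Exchanging the labels $a,b$ preserves this law, fixes $s,s^0$ and negates $t$. Define

$$\sigma=\hat{\mathbb E}_*t^2,\qquad J=\mathbb E\|\bar\nu'-\bar\nu_o\|_1,$$

where $\bar\nu'$ is $\nu'$ with the twin coordinates added together.

Under a reference law $\mathbb Q$, let $x_o\sim\bar\gamma_*$, and let the root have $n_o\sim$ Poisson$(d)$ independent subtrees with law $\hat{\mathbb P}_*$. Put

$$Z=\tfrac12\Big[\prod_w(1+t_w)+\prod_w(1-t_w)\Big],\qquad N=\tfrac12\Big[\prod_w(1+t_w)-\prod_w(1-t_w)\Big],$$

$$g(j)=\frac{\bar\gamma_j(x_o)}{\bar\gamma_*(x_o)}\prod_ws_w(j).$$

For the root feature and the children's messages, $\mathbb P_*$ has density $Z$ with respect to $\mathbb Q$. By (1), at the root we have $h=N/Z$ and $F(j)/F(*)=g(j)/Z$ for $j\ne*$.

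Under $\mathbb Q$, the signs of the $t_w$ are independent and uniform given $x_o$ and all $s_w,s_w^0,|t_w|$. Write $\langle\cdot\rangle$ for the average over these signs, and put

$$\Pi=\prod_w(1-t_w^2),\qquad U=\sum_wt_w^2-1+\Pi,\qquad R=\prod_w(1+t_w^2)-1-\sum_wt_w^2 .$$

Then $Z^2-N^2=\Pi$, $\langle Z\rangle=1$, $\langle(Z-1)^2\rangle\le R$ and $0\le U\le R$. For each constant $A_1\ge1$ depending only on $d,\Lambda$, the Poisson exponential formula gives

$$\mathbb E_{\mathbb Q}U=d\sigma-1+e^{-d\sigma}\ge\sigma^2/A,\qquad\mathbb E_{\mathbb Q}[A_1^{n_o}R]\le A\sigma^2 .\tag{14}$$

*Step 2: the quotient posterior barely moves.* By (1), $\bar\nu_o$ and $\bar\nu'$ are obtained by reweighting $\bar\nu^x$ with the factors $\prod_ws_w^0(j)$ and $Z^{\mathbf 1\{j=*\}}\prod_ws_w(j)$, respectively. These factors lie in $[A^{-n_o},A^{n_o}]$. Moreover, (3) gives

$$\|\log s_w-\log s_w^0\|_\infty\le A\|\bar\nu'_w-\bar\nu_w\|_1 .\tag{15}$$

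Interpolate linearly between the logarithms of the two sets of factors. The derivative of a reweighted distribution $\mu$ with respect to these logarithms is $\mathrm{diag}(\mu)-\mu\mu^{\mathsf T}$. Its entries have absolute sum at most $4(1-\max\mu)$, and $1-\max\mu\le A^{n_o}(1-\max\bar\nu^x)$ along the interpolation. Hence

$$\|\bar\nu'-\bar\nu_o\|_1\le A^{n_o+1}(1-\max\bar\nu^x)\Big(\sum_w\|\bar\nu'_w-\bar\nu_w\|_1+|Z-1|\Big).$$

Given the root label, $x_o$ is independent of the subtrees, whose joint law has density at most $\Lambda^{n_o}$ with respect to $\mathbb Q$. Take expectations, using (13) for the feature, and (14) with the Cauchy–Schwarz inequality for $|Z-1|$. We obtain $J\le A\delta(J+\sigma)$. For small $\delta$, this gives

$$J\le A\delta\sigma .\tag{16}$$

*Step 3: a weight adapted to $\beta$.* To reach the critical case, we need a recursion that loses no constant factor. With $W_i$ as in (9), define for positive vectors $v$

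$$\psi(v)=\liminf_{L\to\infty}\Big(\frac{d\alpha}\beta\Big)^L\,\mathbb E\frac1{p_*^{\mathsf T}W_1\cdots W_Lv}.$$

For $v\ge0$ with $v(*)>0$, put $\Psi(v)=\psi(\bar Mv/\alpha)$. Both functions are nonincreasing in each coordinate and homogeneous of degree $-1$. Their logarithms are therefore $1$-Lipschitz under coordinatewise changes of $\log v$, in the supremum norm. Lemma 2(a) gives $\psi(\mathbf 1)\in[\Lambda^{-1},\Lambda]$, and Fatou's lemma gives

$$\mathbb E\,\Psi(\ell\odot v)\le\frac\beta{d\alpha}\,\psi(v).\tag{17}$$

Put $\Psi_0=\Psi(p_*)\in[\Lambda^{-2},\Lambda^2]$. If $v(*)=1$, then $\bar Mp_*\le\bar Mv\le(1+\Lambda|v|)\bar Mp_*$, so

$$0\le\Psi_0-\Psi(v)\le A\min\{1,|v|\}.\tag{18}$$

Let $\Phi(z)$ be the value of $\Psi$ at the vector with entry $1$ at $*$ and entries $g(j)/z$ elsewhere. It is a limit inferior of positive mixtures of functions $z/(b_1z+b_2)$ with $b_1>0$ and $b_2\ge0$. Hence it is nondecreasing and concave.

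Let $\Phi'$ be a supergradient at $1$, so that $0\le\Phi'\le2(\Phi(1)-\Phi(1/2))$. By (18), both $\Phi'$ and $\Psi_0-\Phi(1)$ are at most $A\omega$, where $\omega=\min\{1,|g|\}$.

*Step 4: the quadratic loss.* Let $X=\hat{\mathbb E}_*[\psi(s)t^2]$, which is finite. Homogeneity and the changes of measure in Step 1 give

$$X=\theta^2\alpha^2\,\mathbb E\big[\psi(\bar MF)F(*)^2h^2\big]=\theta^2\alpha\,\mathbb E_*\big[\Psi(F/F(*))\,h^2\big]=\theta^2\alpha\,\mathbb E_{\mathbb Q}\Big[\Phi(Z)\frac{N^2}Z\Big].\tag{19}$$

Using $N^2=Z^2-\Pi$, Jensen's inequality and $\Pi\le\sqrt\Pi\le Z$, we get

$$\Big\langle\frac{N^2}Z\Big\rangle=1-\Pi\Big\langle\frac1Z\Big\rangle\le\sum_wt_w^2-U,$$

$$\Big\langle(Z-1)\frac{N^2}Z\Big\rangle=\Big\langle(Z-1)^2\Big(1+\frac\Pi Z\Big)\Big\rangle\le2R .$$

Since $\Phi(Z)\le\Phi(1)+\Phi'(Z-1)$, and $\Phi$ does not depend on the signs,

$$\Big\langle\Phi(Z)\frac{N^2}Z\Big\rangle\le\Psi(g)\sum_wt_w^2-\Psi_0U+A\omega R .\tag{20}$$

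We have $\omega\le\Lambda^{n_o}\sum_{j\ne*}\min\{1,\bar\gamma_j(x_o)/\bar\gamma_*(x_o)\}$. The sum is independent of the subtrees and has mean at most $k\delta$. By (14), the last two terms of (20) have total mean at most $-\sigma^2/A+A\delta\sigma^2$.

By the Mecke formula, the first term has mean $d\,\hat{\mathbb E}_*[t^2\,\mathbb E_{\mathbb Q}\Psi(g\odot s)]$, with $g$ independent of $(s,t)$. Replace each $s_w$ in $g$ by $s_w^0$. The resulting vector has the law of $\ell$, because it does not depend on the signs and $\langle Z\rangle=1$.

Both values of $\Psi$ are at most $\Psi_0$. The Lipschitz property and (15) show that the replacement changes the inner mean by at most $AJ$. By (17), the first term of (20) therefore has mean at most $\beta X/\alpha+AJ\sigma$.

Combining these bounds with (16) and (19), we obtain

$$X\le\theta^2\beta X-\theta^2\alpha\,(A^{-1}-A\delta)\,\sigma^2 .$$

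Choose $\delta_0$ so that the bracket is positive. If $\theta\ne0$, then $\theta^2\beta\le1$ forces $\sigma=0$. If $\theta=0$, then $\sigma=0$ by definition. Hence $N=0$ almost surely, and $J=0$ by (16). This proves $\nu'=\nu_o$.

*Step 5: return to the graph.* Let $\mathrm{err}_L^+$ and $\mathrm{sep}_L^+$ refer to the depth-$L$ tree observation together with the labels at depth $L$. By Step 4 and the Markov property, $\mathrm{err}_L^+(\gamma)\to\mathrm{err}_\infty(\gamma)$ and $\mathrm{sep}_L^+(\gamma)\to0$.

In the graph with features $\gamma'$, reveal every label at distance at least $L$ from $o$. With probability tending to $1$, the $L$-hop neighborhood is a tree with at most $\log n$ nodes, and each class $j$ has $n\pi_j+O(n^{2/3})$ members.

The posterior of the hidden labels is then the tree posterior multiplied by factors for absent edges. For a hidden node with label $i$, these factors have product

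$$\exp\Big(-d\sum_jM_{ij}+O(n^{-1/3})\Big)=e^{-d}\big(1+O(n^{-1/3})\big).$$

The two posteriors therefore differ by $o(1)$. Consequently,

$$\mathrm{err}_L^+(\gamma')\le\mathrm{err}_{\rm all}(\gamma')\le\mathrm{err}_\infty(\gamma')\le\mathrm{err}_L(\gamma'),\qquad\mathrm{sep}_{\rm all}(\gamma')\le\mathrm{sep}_L^+(\gamma').$$

For fixed $L$, the quantities with subscript $L$ are continuous in $\gamma'$. Let $\gamma'\to\gamma$ and then $L\to\infty$. $\square$

## C RELATED WORKS

**Weak side information** The closest result is that of Janson & Mossel (2004), who prove that reconstruction from very noisy leaves is governed by $d\lambda_2^2$. Kanade et al. (2014), Mossel & Xu (2015) and Gu & Polyanskiy (2023) study side information throughout the graph. The Kesten–Stigum criterion concerns perturbations of the uninformative state. Theorem 1 perturbs the state reached by belief propagation with arbitrary features, where the second eigenvalue no longer gives the answer.

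Lemma 4 is a variant of the local subadditivity estimates of Janson & Mossel and of Gu & Polyanskiy. The linear statistics in Theorems 1(c) and 2 adapt the second moment method of Kesten & Stigum (1966) and Mossel & Peres (2003). Using summed squared correlations as a stability criterion comes from spin glass theory (de Almeida & Thouless, 1978). It is used for block models by Decelle et al. (2011) and Ricci-Tersenghi et al. (2018).

**Exact thresholds** Without features, the Kesten–Stigum bound is exact for the binary symmetric channel (Bleher et al., 1995) and for nearly symmetric binary channels (Borgs et al., 2006). Mossel et al. (2022) treat three and four symmetric classes at large degree. Recent preprints treat three states, and four ferromagnetic states, at all degrees (OpenAI, 2026a;b).

Theorem 3 borrows from Borgs et al. the idea of absorbing a perturbation into the quadratic loss of the binary recursion. In our setting the perturbation also moves the threshold, which is why the weight $\psi$ is needed. The passage from trees to graphs follows Mossel et al. (2015).

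**Depth of GNNs** Baranwal et al. (2023) introduce local Bayes optimality for sparse contextual block models. Baranwal (2026) proves a Kesten–Stigum dichotomy in depth for a pairwise message-passing rule with two classes, and studies a feature-dependent convergence rate for belief propagation numerically. The effect found here requires at least three classes, since it is an interaction between different edges of the simplex.

## D LIMITATIONS

The results assume conditionally independent features, positive connection rates and equal expected degrees. We make no empirical claim about particular benchmarks.

Theorem 1 does not decide continuity at $\rho=1$, and its part (c) concerns the squared loss. Theorems 2 and 3 treat a single symmetric pair. The bound for all classifiers requires a separation constant that we have not made explicit. Above the threshold, we prove that message passing gains a fixed amount of accuracy, but not that it attains $\mathrm{err}_{\rm all}$.
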